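# Exact Risk Bounds for Cost-sensitive Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass classifiers are usually trained on a convex surrogate, and a risk bound converts their excess surrogate risk into a bound on their excess cost. For the surrogate of Lee, Lin and Wahba, the available bounds come from reductions to two labels. We determine the best possible bounds. For every admissible convex function, number of classes and cost vector, the maximum calibration function is a difference of two optimal surrogate risks. This yields a risk bound that is exact for each distribution with atomless inputs. We also solve the worst-case problem over any range of costs and, for a family containing the standard losses, over ordinary classification problems. For the hinge loss with $K$ classes, the optimal bound improves on the known one by a factor of up to $K/2$.

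## 1. Introduction

Minimizing a convex surrogate is useful only if a small excess surrogate risk forces a small excess true risk. A *calibration function* quantifies this: it gives a surrogate suboptimality $\delta(\varepsilon)$ below which the true suboptimality is less than $\varepsilon$ (Steinwart, 2007). For two classes and convex margin losses, the largest such function is known (Bartlett et al., 2006).

Ávila Pires, Ghavamzadeh & Szepesvári (2013) studied the cost-sensitive loss of Lee et al. (2004), built from a convex function $\varphi$. Their main theorem asserts that the binary calibration function, evaluated at two of the costs, is also valid for $K$ classes. The binary expression can err in both directions. For the standard losses it can be too small by a factor of order $K$. For other admissible $\varphi$ it is too large, so the theorem needs a further hypothesis.

Our central contribution is to replace this bound by identities. The least surrogate risk of a score vector that selects label $j$ equals the optimal surrogate risk of an explicit "pooled" cost vector, which does not depend on $\varphi$ (Theorem 2.2). This gives the best risk bound for each distribution (Theorem 2.1). Both results allow constrained scores and require neither smoothness nor the existence of minimizers.

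We then solve two worst-case problems, each originally a minimization over $K$ costs and $K$ scores. For costs in an interval, we give a formula for every admissible $\varphi$ that is bounded below (Theorem 2.3). It shows exactly when the binary expression is valid. For ordinary classification, we give a two-parameter formula whenever the reciprocal of the slope of $\varphi$ is convex (Theorem 2.5). This covers all six examples of Ávila Pires et al. (2013), and for the hinge loss it has a closed form.

Section 2 states the results and gives examples. Section 3 proves the pointwise identity, and Section 4 proves the worst-case bounds. Section 5 treats Simplex Coding, and Section 6 discusses earlier work. The calculations for the examples are in the Appendix.

## 2. Exact Risk Bounds for Cost-sensitive Multiclass Classification

Let $(X,Y)$ be jointly distributed, let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$, and let $c(X,k,Y)$ be the cost of label $k$. We assume that the conditional costs $\rho_k(x)=\mathbb E[c(X,k,Y)\mid X=x]$ are non-negative and integrable. A measurable classifier $g$ has risk $\mathcal R(g)=\mathbb E[\rho_{g(X)}(X)]$. In *ordinary* classification $\rho=\mathbf 1-p$, where $p$ is the vector of conditional class probabilities.

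### 2.1. The Surrogate Loss of Lee et al. (2004)

Let $\mathcal C=\{t\in\mathbb R^K:\sum_kt_k=0\}$. Fix a convex set $\mathcal S\subseteq\mathcal C$ that is invariant under permutations of the coordinates and contains a non-zero vector. The usual choice is $\mathcal S=\mathcal C$. For $\rho\in[0,\infty)^K$, put
$$L_\rho(t)=\sum_{k=1}^K\rho_k\varphi(t_k),\qquad V(\rho)=\inf_{t\in\mathcal S}L_\rho(t).$$

Let $\mathcal H$ be the set of measurable maps $h:\mathcal X\to\mathcal S$, and let $\mathcal R_\varphi(h)=\mathbb E[L_{\rho(X)}(h(X))]$. Fix a measurable *maximum selector* $f(t)\in\operatorname{argmax}_kt_k$. The two excess risks are
$$\mathcal E(h)=\mathcal R(f\circ h)-\inf_g\mathcal R(g),\qquad \mathcal E_\varphi(h)=\mathcal R_\varphi(h)-\inf_{h'\in\mathcal H}\mathcal R_\varphi(h').$$

### 2.2. Risk Bounds

The first assumption is that of Ávila Pires et al. (2013), and it is in force throughout. The second makes $\mathcal E_\varphi$ meaningful, and it holds whenever $\varphi$ is bounded below.

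**Assumption 2.1.** *$\varphi:\mathbb R\to\mathbb R$ is convex and all its subgradients at $0$ are positive.*

**Assumption 2.2.** *$\mathbb E[V(\rho(X))]>-\infty$.*

**Definition 2.1 (Pooling).** *Given $\rho$ and a label $j$, let $m$ be the unique solution of*
$$\rho_j-m=\sum_{k\ne j}(m-\rho_k)_+.\tag{1}$$
*The pooled vector $\rho^{(j)}$ has $\rho^{(j)}_j=m$ and $\rho^{(j)}_k=\max\{\rho_k,m\}$ for $k\ne j$. The pool of $j$ is $I=\{j\}\cup\{k:\rho_k\le m\}$. We write*
$$r_j(\rho)=\rho_j-\min_k\rho_k,\qquad d_j(\rho)=V(\rho^{(j)})-V(\rho).$$

Pooling moves cost from $j$ to the cheapest labels until $j$ is one of them. The level $m$ is continuous in $\rho$ and equals the average of $\rho$ over $I$. The pool contains every cheapest label.

**Theorem 2.1 (Exact risk bound).** *Under Assumptions 2.1 and 2.2, define*
$$B(\Delta)=\inf_{\gamma\ge0}\Big\{\gamma\Delta+\mathbb E\max_{j\in\mathcal K}\big[r_j(\rho(X))-\gamma\,d_j(\rho(X))\big]\Big\}.$$
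*Every $h\in\mathcal H$ with finite surrogate risk satisfies $\mathcal E(h)\le B(\mathcal E_\varphi(h))$. If the law of $X$ is atomless, then for every $\Delta>0$,*
$$\sup\{\mathcal E(h):h\in\mathcal H,\ \mathcal E_\varphi(h)\le\Delta\}=B(\Delta).$$

The theorem rests on a pointwise identity, proved in Section 3.

**Theorem 2.2.** *Let $\rho\in[0,\infty)^K$ satisfy $V(\rho)>-\infty$. For every label $j$,*
$$\inf\{L_\rho(t):t\in\mathcal S,\ f(t)=j\}=V(\rho^{(j)}).$$
*Consequently, the largest $\delta$ for which $L_\rho(t)-V(\rho)<\delta$ implies $r_{f(t)}(\rho)<\varepsilon$ is*
$$\delta_{\max}(\varepsilon)=\min\{d_j(\rho):r_j(\rho)\ge\varepsilon\},\qquad \min\emptyset=\infty.$$

*Proof of Theorem 2.1.* For each $j$, enumerate a countable dense subset $T_j$ of $\{t\in\mathcal S:f(t)=j\}$. Since $\varphi$ is continuous, $V$ is an infimum over $\bigcup_jT_j$ and is therefore measurable. Since $0\in\mathcal S$, we have $0\le d_j(\rho)\le\varphi(0)\sum_k\rho_k-V(\rho)$, so $d_j(\rho(X))$ is integrable.

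For a classifier $g$, write $d(g)=\mathbb E[d_{g(X)}(\rho(X))]$ and $r(g)=\mathbb E[r_{g(X)}(\rho(X))]$. Given $\eta>0$, let $h(x)$ be the first $t\in T_{g(x)}$ with
$$L_{\rho(x)}(t)\le V(\rho(x))+d_{g(x)}(\rho(x))+\eta.$$
By Theorem 2.2 this defines $h\in\mathcal H$ almost everywhere, and $f\circ h=g$. If $g$ always picks a cheapest label, then $d(g)=0$, so $\inf\mathcal R_\varphi=\mathbb E[V(\rho(X))]$. We conclude that:

(i) every $h$ satisfies $\mathcal E(h)=r(f\circ h)$ and $\mathcal E_\varphi(h)\ge d(f\circ h)$;

(ii) for every $g$ and $\eta>0$, some $h$ satisfies $\mathcal E(h)=r(g)$ and $\mathcal E_\varphi(h)\le d(g)+\eta$.

The expectation in the definition of $B$ equals $\sup_g\{r(g)-\gamma d(g)\}$, so (i) gives the upper bound.

Now let $X$ be atomless. By Lyapunov's convexity theorem, for any finitely many integrable functions and any $\alpha\in[0,1]$, some measurable set carries the fraction $\alpha$ of each integral. Using one classifier on such a set and another off it shows that the pairs $(d(g),r(g))$ form a convex set. Hence $\tilde B(\Delta)=\sup\{r(g):d(g)\le\Delta\}$ is finite, non-decreasing and concave on $[0,\infty)$.

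At $\Delta>0$, the function $\tilde B$ is continuous and has a supergradient $\gamma\ge0$. Then $r(g)\le\tilde B(\Delta)+\gamma(d(g)-\Delta)$ for all $g$, which gives $B(\Delta)\le\tilde B(\Delta)$. By (ii), the supremum in the theorem is at least $\tilde B(\Delta-\eta)$. Let $\eta\to0$. □

Table 1 lists $V$ for the standard losses. For example, the hinge loss has $d_j=K(m-\min_k\rho_k)$. For the second cheapest label this equals $Kr_j/2$, while the binary expression is $r_j$.

| $\varphi(s)$ | $V(\rho)$ | Binary expression | Exact value $d_j$ |
|---|---|---|---|
| $(1+s)_+$, $\lvert1+s\rvert$ | $K\min_k\rho_k$ | $1$ | $K/2$ |
| $(1+s)^2$, $[(1+s)_+]^2$ | $K^2/\sum_k\rho_k^{-1}$ | $1$ | $K^2/(K+2)$ |
| $e^s$ | $K(\prod_k\rho_k)^{1/K}$ | $1$ | $4^{-1/K}K$ |
| $\ln(1+e^s)$ | $\max_{0\le\lambda\le\min\rho}\sum_k\rho_k\operatorname{Ent}(\lambda/\rho_k)$ | $\ln2$ | at least $(K-2)\ln2$ |

*Table 1.* Examples with $\mathcal S=\mathcal C$. Here $\operatorname{Ent}$ is the binary entropy in nats, and $V=0$ if some cost is zero. The last two columns refer to a wrong label in noiseless ordinary classification, $\rho=(0,1,\dots,1)$.

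### 2.3. Worst-case Risk Bounds

In this subsection and in Section 4, $\mathcal S=\mathcal C$ and $\varphi$ is bounded below. For a compact set $\Omega$ of cost vectors, let
$$\delta_\Omega(\varepsilon)=\inf\{d_j(\rho):\rho\in\Omega,\ j\in\mathcal K,\ r_j(\rho)\ge\varepsilon\},$$
and let $\psi_\Omega$ be its greatest convex minorant on the interval where it is finite. If $\rho(X)\in\Omega$ almost surely, then (i) and Jensen's inequality give
$$\psi_\Omega(\mathcal E(h))\le\mathcal E_\varphi(h).\tag{2}$$

As in Bartlett et al. (2006), this is optimal. Indeed, $\psi_\Omega(\varepsilon)$ is an infimum of convex combinations of two values of $\delta_\Omega$. By (ii), distributions on two inputs therefore give $\mathcal E(h)\ge\varepsilon$ with $\mathcal E_\varphi(h)$ arbitrarily close to $\psi_\Omega(\varepsilon)$. The problem is thus to compute $\delta_\Omega$.

Let $\sigma(s)=\inf_{s'\ge s}\varphi(s')$ be the non-decreasing truncation of $\varphi$, and let $\sigma'$ be its right derivative.

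**Theorem 2.3 (Bounded costs).** *Let $K\ge3$, $n=K-2$ and $0\le a<b\le M<\infty$. Define*
$$\Gamma(\theta)=(a+b)\sigma(\theta)+nM\sigma\Big(\frac{-2\theta}{n}\Big)-\inf_{u+v\le2\theta}\Big\{a\sigma(u)+b\sigma(v)+nM\sigma\Big(\frac{-u-v}{n}\Big)\Big\}.$$
*Then*
$$\inf\{d_2(\rho):\rho_1=a,\ \rho_2=b,\ \rho_3,\dots,\rho_K\in[a,M]\}=\inf_{\theta\ge0}\Gamma(\theta).\tag{3}$$
*In particular, for $\Omega=[M_0,M]^K$ and $\varepsilon>0$, the value $\delta_\Omega(\varepsilon)$ is the infimum of (3) over $M_0\le a$ and $a+\varepsilon\le b\le M$.*

Theorem 2.2 of Ávila Pires et al. (2013) amounts to the inequality
$$d_j(\rho)\ge\delta_{\rm bin}(\min_k\rho_k,\rho_j),\qquad \delta_{\rm bin}(a,b)=(a+b)\varphi(0)-\inf_s\{a\varphi(s)+b\varphi(-s)\}.\tag{4}$$
This can fail even in the exponent. Take $\varphi(s)=(1+s)_++[(s-\frac14)_+]^2$ and $\rho=(1,1+\varepsilon,2)$ with $0<\varepsilon\le\frac12$. Then $d_2\le9\varepsilon^2/16$, whereas $\delta_{\rm bin}\ge\varepsilon/4$ (see the Appendix). The following condition excludes such behavior.

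**Assumption 2.3.** *The function $1/\sigma':\mathbb R\to(0,\infty]$ is convex, where $1/0=\infty$.*

Every loss in Table 1 satisfies it.

**Corollary 2.4.** *(a) For $K\ge3$ we have $\Gamma(0)=\delta_{\rm bin}(a,b)$. Hence (4) holds for all $\rho$ and $j$ if and only if $\Gamma(\theta)\ge\Gamma(0)$ for all $\theta\ge0$ and $0\le a<b\le M$.*

*(b) Let $a=\min_k\rho_k<b=\rho_j$ and*
$$G(\theta)=(a+b)\sigma(\theta)-\inf_s\{a\sigma(\theta+s)+b\sigma(\theta-s)\}.$$
*If $f(t)=j$, then $L_\rho(t)-V(\rho)\ge G(t_j)$. Under Assumption 2.3, $G$ is non-decreasing and (4) holds.*

We turn to ordinary classification. Write $H(p)=V(\mathbf 1-p)$, and write $\delta_{01},\psi_{01}$ for $\delta_\Omega,\psi_\Omega$ when $\Omega$ consists of all $\mathbf 1-p$ with $p$ a probability vector. For $\mu\in[1/K,1/2]$, put $N=\lfloor1/\mu\rfloor$ and $\pi_\mu=(1-N\mu,0,\dots,0)\in\mathbb R^{K-N}$. The vector $\pi_\mu$ is empty if $N=K$.

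**Theorem 2.5 (Ordinary classification).** *Under Assumption 2.3, for every $K\ge2$ and $\varepsilon\in(0,1]$,*
$$\delta_{01}(\varepsilon)=\inf\big\{H(\mu\mathbf 1_N,\pi_\mu)-H(z+\varepsilon,\,z,\,q\mathbf 1_{N-2},\,\pi_\mu)\big\},\tag{5}$$
*where the infimum is over $\mu\in[1/K,1/2]$ and $z,q\ge0$ with $2z+\varepsilon+(N-2)q=N\mu$.*

**Corollary 2.6.** *For the hinge loss and $\varepsilon\in[0,1]$,*
$$\delta_{01}(\varepsilon)=K\min_{2\le N\le K}\max\Big\{\frac\varepsilon N,\ \varepsilon-\frac1N\Big\},\qquad \psi_{01}(\varepsilon)=\max\Big\{\varepsilon,\ \max_{3\le N\le K}\frac KN\Big(2\varepsilon-\frac1{N-1}\Big)\Big\}.$$
*In particular, in every ordinary classification problem,*
$$\mathcal E(h)\le\min\Big\{\mathcal E_\varphi(h),\ \sqrt{2\,\mathcal E_\varphi(h)/K}\Big\}.$$

The loss is a sum of $K-1$ terms, so its natural scale is $K$. The known bound $\mathcal E\le\mathcal E_\varphi$ says nothing unless the normalized excess $\mathcal E_\varphi/K$ is below $1/K$. Corollary 2.6 is informative as soon as it is below $1/2$.

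## 3. Proof of Theorem 2.2

We use majorization. Write $y\prec x$ if $x$ and $y$ have the same sum and, for every $l$, the $l$ largest entries of $y$ sum to at most the $l$ largest entries of $x$. By the theorems of Hardy–Littlewood–Pólya and Birkhoff, this holds if and only if $y=Ax$ for a doubly stochastic $A$, and if and only if $y$ is a convex combination of permutations of $x$ (Marshall et al., 2011).

For $I\subseteq\mathcal K$, let
$$\mathcal S_I=\{t\in\mathcal S:t_i=\max_kt_k\text{ for all }i\in I\},$$
so that $\mathcal S_\emptyset=\mathcal S$. Let $L^\sigma_\rho$ be $L_\rho$ with $\varphi$ replaced by $\sigma(s)=\inf_{s'\ge s}\varphi(s')$. The idea of passing to $\sigma$ comes from Lemma 3.5 of Ávila Pires et al. (2013).

**Lemma 3.1.** *The function $\sigma$ is convex and non-decreasing, and $L_\rho$ and $L^\sigma_\rho$ have the same infimum on each $\mathcal S_I$.*

*Proof.* We have $\varphi(s)\to\infty$ as $s\to\infty$. If $\varphi$ has no minimizer, it is therefore non-decreasing and $\sigma=\varphi$. Otherwise it has a largest minimizer $s^*<0$, and $\sigma(s)=\varphi(\max\{s,s^*\})$ is convex, non-decreasing and at most $\varphi$.

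In the second case, given $t\in\mathcal S_I$, put $t'_k=\min\{\max\{t_k,s^*\},\tau\}$. The sum of these entries is non-positive at $\tau=0$ and non-negative at $\tau=\max_kt_k$. Choose $\tau\ge0$ to make it zero.

Both $t'_k$ and $t_k-t'_k$ are non-decreasing functions of $t_k$. With $t$ sorted in decreasing order, $t-t'$ is thus non-increasing with sum zero, so its partial sums are non-negative. Hence $t'\prec t$, and $t'\in\mathcal S_I$. Finally, $\varphi(t'_k)=\sigma(t'_k)\le\sigma(t_k)$ for all $k$, so $L_\rho(t')\le L^\sigma_\rho(t)$. □

**Lemma 3.2.** *Let $I\neq\emptyset$, and let $\nu\in[0,\infty)^K$ take its minimum value at every index in $I$. If $\rho$ has the same sum as $\nu$ and agrees with it outside $I$, then $\inf_{\mathcal S_I}L^\sigma_\rho=V(\nu)$.*

*Proof.* On $\mathcal S_I$ we have $L^\sigma_\rho=L^\sigma_\nu\ge V(\nu)$, by Lemma 3.1.

Conversely, take $t\in\mathcal S$. If $i\in I$, $k\notin I$ and $t_k>t_i$, exchanging these two scores lowers $L^\sigma_\nu$ by $(\nu_k-\nu_i)(\sigma(t_k)-\sigma(t_i))\ge0$. After finitely many exchanges, the $|I|$ largest scores lie in $I$. Replace them by their average. The result is in $\mathcal S_I$, and by Jensen's inequality $L^\sigma_\nu$ has not increased. □

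*Proof of Theorem 2.2.* For $t\in\mathcal S_{\{j\}}$, equation (1) gives
$$L^\sigma_\rho(t)-L^\sigma_{\rho^{(j)}}(t)=\sum_{k\ne j}(m-\rho_k)_+\big(\sigma(t_j)-\sigma(t_k)\big)\ge0.$$
With Lemma 3.1, this shows $\inf_{\mathcal S_{\{j\}}}L_\rho\ge V(\rho^{(j)})$. Lemma 3.2, applied to $\nu=\rho^{(j)}$ and the pool $I\ni j$, gives the reverse inequality.

It remains to handle ties. Take a non-zero vector in $\mathcal S$, move its largest entry to position $j$, and average the others. This gives $z\in\mathcal S$ with $z_j>0>z_k$ for $k\ne j$. For $t\in\mathcal S_{\{j\}}$ and $\eta\in(0,1)$, we have $f((1-\eta)t+\eta z)=j$. So $\{t\in\mathcal S:f(t)=j\}$ is dense in $\mathcal S_{\{j\}}$, and continuity completes the proof. □

For later use, we record that if $I$ is the pool of $j$, then
$$V(\rho)+d_j(\rho)=\inf_{\mathcal S_{\{j\}}}L^\sigma_\rho=\inf_{\mathcal S_I}L^\sigma_\rho.\tag{6}$$

## 4. Proofs of the Worst-case Bounds

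### 4.1. Bounded Costs

The first lemma says that raising the mean of a group of scores is most expensive when they are all equal.

**Lemma 4.1.** *Let $x\in\mathbb R^n$ have mean $\bar x$, and let $y\ge\bar x$. There is a vector $x'$ with mean $y$, with $x'_k\ge x_k$ for all $k$, and with*
$$\sum_k[\sigma(x'_k)-\sigma(x_k)]\le n[\sigma(y)-\sigma(\bar x)].$$

*Proof.* Put $x'_k=\max\{x_k,\tau(y)\}$, where $\tau(y)\ge\min_kx_k$ makes the mean equal to $y$. Then $\tau(y)\le y$. The function $\tau$ is piecewise linear, with slope $n/l$ while $l$ coordinates are being raised. So the right derivative of $\sum_k\sigma(x'_k)$ in $y$ is $n\sigma'(\tau(y))\le n\sigma'(y)$. Integrate from $\bar x$. □

*Proof of Theorem 2.3.* For $\theta\ge0$, define
$$F_\theta(c,u,v)=(a+b)\sigma(\theta)-a\sigma(u)-b\sigma(v)-nc\Big[\sigma\Big(\frac{-u-v}n\Big)-\sigma\Big(\frac{-2\theta}n\Big)\Big].$$
Then $\Gamma(\theta)=\sup_{u+v\le2\theta}F_\theta(M,u,v)$.

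*Lower bound.* Let $\rho$ be as in (3). The pool of label 2 contains label 1. By (6), it suffices to consider $t$ with $t_1=t_2=\theta=\max_kt_k\ge0$. The other $n$ scores have mean $-2\theta/n$.

Given $u+v\le2\theta$, replace $(t_1,t_2)$ by $(u,v)$, and use Lemma 4.1 to raise the mean of the other scores to $-(u+v)/n$. The new vector is in $\mathcal C$. For $k\ge3$, each increment of $\sigma(t_k)$ is non-negative and has weight at most $M$. Hence $L^\sigma_\rho(t)-V(\rho)\ge F_\theta(M,u,v)$. Taking the supremum over $(u,v)$ and then the infimum over $t$ gives $d_2(\rho)\ge\inf_{\theta\ge0}\Gamma(\theta)$.

*Upper bound.* Fix $\theta\ge0$. Take $t=(\theta,\theta,-2\theta/n,\dots,-2\theta/n)$ and $\rho^c=(a,b,c,\dots,c)$ with $c\in[a,M]$. By Jensen's inequality, the last $n$ scores may be taken equal when computing $V(\rho^c)$. Thus (6) gives
$$d_2(\rho^c)\le L^\sigma_{\rho^c}(t)-V(\rho^c)=\sup_{u,v}F_\theta(c,u,v).$$
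The function $F_\theta$ is continuous, concave in $(u,v)$, and affine in $c$ on a compact interval. The minimax theorem (Sion, 1958) allows us to exchange the infimum and supremum:
$$\inf_{c\in[a,M]}d_2(\rho^c)\le\sup_{u,v}\min_{c\in[a,M]}F_\theta(c,u,v).$$

We show that the inner minimum never exceeds $\Gamma(\theta)$. If $u+v\le2\theta$, take $c=M$.

If $u+v=2\theta+\eta$ with $\eta>0$, take $c=a$. Since $(u-\theta)_++(v-\theta)_+\ge\eta$, we can lower those of $u,v$ that exceed $\theta$ by a total of $\eta$, without taking them below $\theta$. Call the result $(u',v')$. This reduces $a\sigma(u)+b\sigma(v)$ by at least $a\sigma'(\theta)\eta$. It increases $na\,\sigma(-(u+v)/n)$ by at most $a\sigma'(\theta)\eta$, because $-2\theta/n\le\theta$. As $u'+v'=2\theta$,
$$F_\theta(a,u,v)\le F_\theta(a,u',v')=F_\theta(M,u',v')\le\Gamma(\theta).\qquad\square$$

### 4.2. Monotonicity under Assumption 2.3

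For $l\ge1$ and $\alpha\in(0,\infty)^l$, define
$$W_\alpha(x)=\min\Big\{\sum_{k=1}^l\alpha_k\sigma(t_k):\ \sum_{k=1}^lt_k=x\Big\}.$$
The minimum exists. Indeed, $\sigma$ is bounded below and tends to $\infty$ at $\infty$, so on a sublevel set the coordinates are bounded above, and hence bounded. The function $W_\alpha$ is finite and convex. We write $W'_\alpha$ for its right derivative.

**Lemma 4.2.** *We have*
$$W'_\alpha(x)=\max_{t:\,\sum_kt_k=x}\ \min_k\alpha_k\sigma'(t_k).\tag{7}$$
*Under Assumption 2.3, if $\beta\prec\alpha$, then $W_\beta-W_\alpha$ is non-decreasing.*

*Proof.* Let $u$ attain $W_\alpha(x)$. Increasing only $u_k$ shows that $W'_\alpha(x)\le\alpha_k\sigma'(u_k)$ for each $k$.

Conversely, let $t$ have sum $x$, let $y>x$, and let $v$ attain $W_\alpha(y)$. Lower the coordinates with $v_k>t_k$ by a total of $y-x$, without taking any below $t_k$. This shows $W_\alpha(y)-W_\alpha(x)\ge(y-x)\min_k\alpha_k\sigma'(t_k)$, and (7) follows.

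Now write $\beta=A\alpha$ with $A$ doubly stochastic, and put $\lambda=W'_\alpha(x)\ge0$ and $w=1/\sigma'$. If $\lambda>0$, then $\lambda w(u_i)\le\alpha_i$ for all $i$. The vector $t=Au$ has sum $x$, and convexity of $w$ gives
$$\lambda w(t_k)\le\sum_iA_{ki}\,\lambda w(u_i)\le\beta_k.$$
By (7), $W'_\beta(x)\ge\lambda$. This also holds if $\lambda=0$. So the locally Lipschitz function $W_\beta-W_\alpha$ has a non-negative right derivative everywhere. □

*Proof of Corollary 2.4.* (a) By Lemma 3.1 with two labels, the supremum of $F_0(M,u,v)$ over $u+v=0$ is $\delta_{\rm bin}(a,b)=G(0)$.

If $u+v=-\eta<0$, raise the negative ones among $u,v$ by a total of $\eta$, without passing $0$. This increases $a\sigma(u)+b\sigma(v)$ by at most $b\sigma'(0)\eta$. It decreases $nM\sigma(-(u+v)/n)$ by at least $M\sigma'(0)\eta$. So such pairs do not increase the supremum, and $\Gamma(0)=\delta_{\rm bin}(a,b)$. The equivalence now follows from (3).

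(b) Put $\theta=t_j\ge0$, and let $\rho_i=a$. If $a=0$, then $G(\theta)=b(\sigma(\theta)-\inf\sigma)$ is non-decreasing, and the bound follows by transferring arbitrarily much score from $j$ to $i$.

If $a>0$, put $\Phi(s)=a\sigma(s)+b\sigma(\theta)-W_{(a,b)}(s+\theta)$. Optimizing $t_i$ and $t_j$ with their sum fixed shows that $L_\rho(t)-V(\rho)\ge\Phi(t_i)$. For $s\le\theta$, equation (7) gives $W'_{(a,b)}(s+\theta)\ge a\sigma'(s)$. Hence $\Phi$ is non-increasing there, and $\Phi(t_i)\ge\Phi(\theta)=G(\theta)$.

Finally, $G(\theta)=W_\beta(2\theta)-W_{(a,b)}(2\theta)$ with $\beta=\frac{a+b}2\mathbf 1_2$. Under Assumption 2.3 this is non-decreasing by Lemma 4.2. Thus $G(t_j)\ge G(0)$, which gives (4). □

The next lemma says that evening out one group of costs raises $V$ by less when the remaining costs are more spread out.

**Lemma 4.3.** *Under Assumption 2.3, let $\beta\prec\alpha$ in $(0,\infty)^l$ and $\tilde\beta\prec\tilde\alpha$ in $(0,\infty)^{K-l}$, where $1\le l<K$. Then*
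$$V(\beta,\tilde\alpha)-V(\alpha,\tilde\alpha)\le V(\beta,\tilde\beta)-V(\alpha,\tilde\beta).$$

*Proof.* Put
$$U(x)=W_\alpha(x)+W_{\tilde\alpha}(-x),\quad D(x)=W_\beta(x)-W_\alpha(x),\quad \tilde D(x)=W_{\tilde\beta}(-x)-W_{\tilde\alpha}(-x).$$
By Lemma 4.2, $D$ is non-decreasing and $\tilde D$ is non-increasing. The claim is
$$\inf(U+D)+\inf(U+\tilde D)\le\inf(U+D+\tilde D)+\inf U.$$
For any $x,y$, let $x_-=\min\{x,y\}$ and $x_+=\max\{x,y\}$. Then $D(x_-)\le D(x)$ and $\tilde D(x_+)\le\tilde D(x)$, so
$$(U+D)(x_-)+(U+\tilde D)(x_+)\le(U+D+\tilde D)(x)+U(y).$$
Take infima over $x$ and $y$. □

### 4.3. Ordinary Classification

*Proof of Theorem 2.5.* Take $\mu,z,q$ as in (5), and put $p=(z+\varepsilon,z,q\mathbf 1_{N-2},\pi_\mu)$. Then $r_2(\mathbf 1-p)\ge\varepsilon$. Apply Lemma 3.2 with $I=\{1,\dots,N\}$ and $\nu=\mathbf 1-(\mu\mathbf 1_N,\pi_\mu)$. Together with (6), it gives $d_2(\mathbf 1-p)\le H(\mu\mathbf 1_N,\pi_\mu)-H(p)$. This proves "$\le$" in (5).

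For the converse, let $p$ be a probability vector with $p_i=\max_kp_k\ge p_j+\varepsilon$. Let $I$ and $m$ be the pool and level of $j$ for $\mathbf 1-p$, and put $\mu=1-m$ and $O=\mathcal K\setminus I$. Then $i,j\in I$, the mean of $p_I$ is $\mu$, and every entry of $p_O$ is less than $\mu$. It follows that $1/K\le\mu\le1/2$ and
$$d_j(\mathbf 1-p)=H(\mu\mathbf 1_{|I|},p_O)-H(p_I,p_O).$$

First we concentrate the mass outside the pool. Put $\hat p_O=(\mu\mathbf 1_{N-|I|},\pi_\mu)$. This vector has the same length and sum as $p_O$. Its $l$ largest entries sum to $\min\{l\mu,\sum_{k\in O}p_k\}$, so $p_O\prec\hat p_O$. We claim that
$$d_j(\mathbf 1-p)\ge H(\mu\mathbf 1_N,\pi_\mu)-H(p_I,\mu\mathbf 1_{N-|I|},\pi_\mu).\tag{8}$$
If $O$ is empty or $p$ is a unit vector, then $\hat p_O=p_O$ and (8) is an equality. Otherwise all the costs involved are positive, and (8) is Lemma 4.3 with
$$\alpha=\mathbf 1-p_I,\quad\beta=(1-\mu)\mathbf 1_{|I|},\quad\tilde\alpha=\mathbf 1-\hat p_O,\quad\tilde\beta=\mathbf 1-p_O.$$

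Next we even out the first $N$ entries of the last vector in (8). Move $p_i$ and $p_j$ towards each other, preserving their sum, until they differ by $\varepsilon$. Replace the other $N-2$ entries by their average. The result has the form $(z+\varepsilon,z,q\mathbf 1_{N-2},\pi_\mu)$ and is majorized by the vector it came from. Since $H$ is concave and symmetric, its value has not decreased. This proves "$\ge$". □

*Proof of Corollary 2.6.* The case $\varepsilon=0$ is trivial, so let $\varepsilon>0$. Here $H(p)=K(1-\max_kp_k)$. The expression in (5) is therefore $K(\max_kp_k-\mu)$, where $p$ is the second vector.

We have $\max_kp_k\ge\varepsilon$, $N\mu\le N\max_kp_k-\varepsilon$ and $\mu\le1/N$. So the expression is at least $K\max\{\varepsilon/N,\varepsilon-1/N\}$. Equality holds at $\mu=1/N$ with the following choices. If $(N-1)\varepsilon\le1$, take $q=z+\varepsilon=(1+\varepsilon)/N$. Otherwise take $z=0$ and $q=(1-\varepsilon)/(N-2)<\varepsilon$. This proves the formula for $\delta_{01}$.

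Thus $\delta_{01}(\varepsilon)=\varepsilon$ on $[0,\frac1{K-1}]$. For $3\le N\le K$, on $[\frac1{N-1},\frac1{N-2}]$ it equals the concave function $K\min\{\frac\varepsilon{N-1},\varepsilon-\frac1N\}$. Its chord on this interval is $\frac KN(2\varepsilon-\frac1{N-1})$. The slopes $1,\ 2,\ \frac{2K}{K-1},\dots,\frac{2K}3$ increase from left to right, so the chords form the greatest convex minorant.

Finally, averaging $\varepsilon/N$ and $\varepsilon-1/N$ with weights proportional to $1$ and $\varepsilon$ gives
$$\delta_{01}(\varepsilon)\ge\frac{K\varepsilon^2}{1+\varepsilon}\ge\frac{K\varepsilon^2}2.$$
The last function is convex, so it is at most $\psi_{01}$. Apply (2). □

## 5. Calibration Functions for Simplex Coding Losses

Simplex Coding (Mroueh et al., 2012) writes the scores as $t=Q\xi$ with $\xi\in\mathbb R^{K-1}$. The rows of $Q$ are unit vectors with pairwise inner products $-1/(K-1)$, so
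$$QQ^\top=\frac K{K-1}\Big(\mathbf I-\frac1K\mathbf 1\mathbf 1^\top\Big).$$
Hence $Q$ is a multiple of an isometry from $\mathbb R^{K-1}$ onto $\mathcal C$. As Ávila Pires et al. (2013) observed, this is only a change of variables. All our results therefore hold for the loss $L_\rho(Q\xi)$ with decision $f(Q\xi)$.

Moreover, a constraint $\|\xi\|_2\le R$ with $R>0$ corresponds to a centered ball in $\mathcal C$, which is an admissible $\mathcal S$. So Theorems 2.1 and 2.2 also give the exact bounds for norm-constrained codes.

## 6. Related Work

The calibration framework and the convexification in (2) are due to Bartlett et al. (2006) and Steinwart (2007). Zhang (2004) and Tewari & Bartlett (2007) studied the consistency of the loss of Lee et al. (2004).

The closest work is Ávila Pires et al. (2013). Ávila Pires & Szepesvári (2016) revisited it for ordinary classification, reducing to a binary calibration function under conditions checked for each loss. Their Proposition 3.7 already shows that a convex $\varphi$ with a kink at $1/2$ is not calibrated. Theorem 2.3 determines what replaces the binary expression in general, and Corollary 2.4 says when that expression is right.

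The integrated statement in Theorem 2.1 of Ávila Pires et al. (2013) also needs the convexification built into our function $B$. For two classes, the hinge loss and noiseless labels, its threshold is $1$ for every $\varepsilon\in(0,1]$. Yet a scoring function with excess surrogate risk $1/5$ can have excess risk $1/10$.

Awasthi et al. (2022) and Mao et al. (2023) proved $\mathcal H$-consistency bounds for this loss by varying two scores at a time. The latter present their bounds as tight. Their bound for the hinge loss is $\mathcal E\le\mathcal E_\varphi$, and Corollary 2.6 shows that it is tight only for $\mathcal E\le1/(K-1)$.

Mao et al. (2025) added factors depending on the largest score, for the hinge, squared hinge and exponential losses. Corollary 2.4(b) extends this idea to general costs and losses. Their stated constants for the exponential and squared hinge losses are the binary ones, $\varepsilon^2/2$ and $\varepsilon^2$, and must be lowered when $K\ge3$. At $t=0$ and $p=\frac1K\mathbf 1+\frac\varepsilon2(e_1-e_2)$, Table 1 gives excesses asymptotic to $\frac{K\varepsilon^2}{4(K-1)}$ and $\frac{K\varepsilon^2}{2(K-1)}$ as $\varepsilon\to0$.

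Exact calibration functions are known for some other surrogates. Osokin et al. (2017) computed them for a quadratic surrogate. Nowak-Vila et al. (2019) expressed them as Bregman distances between sets, for smooth surrogates with an invertible link, and evaluated them for one-versus-all losses. Their framework excludes hinge-type losses.

Several of our tools are classical. Pooling is isotonic regression for a tree order, which is known to solve many convex problems at once (Barlow & Brunk, 1972). The exchange of minimum and maximum in Lemma 4.3 is standard in lattice optimization (Topkis, 1978). The distributions $(\mu\mathbf 1_N,\pi_\mu)$ are those of least entropy for a given error probability (Feder & Merhav, 1994).

One case remains less explicit. For ordinary classification without Assumption 2.3, Theorem 2.2 expresses $\delta_{01}$ as an infimum over the probability simplex, and we have not reduced this to a fixed number of parameters.

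## Appendix: Calculations for the Examples

**Table 1.** Each loss has infimum zero, so $V=0$ if some cost vanishes. Assume all costs are positive. By Lemma 3.1, losses in the same row have the same $V$. Put $y_k=1+t_k$, so that $\sum_ky_k=K$.

- *Hinge.* We have $\sum_k\rho_k(y_k)_+\ge K\min_k\rho_k$, with equality when $y$ is concentrated on a cheapest label.
- *Squared.* The Cauchy–Schwarz inequality gives $\sum_k\rho_ky_k^2\ge K^2/\sum_k\rho_k^{-1}$, with equality for $y_k\propto1/\rho_k$.
- *Exponential.* The arithmetic–geometric mean inequality gives $\sum_k\rho_ke^{t_k}\ge K(\prod_k\rho_k)^{1/K}$, with equality when the terms are equal.
- *Logistic.* Lagrange duality gives $V(\rho)=\max_\lambda\sum_k\inf_s\{\rho_k\varphi(s)-\lambda s\}$. The inner infimum is $\rho_k\operatorname{Ent}(\lambda/\rho_k)$ for $0\le\lambda\le\rho_k$, and $-\infty$ otherwise.

For $\rho=(0,1,\dots,1)$ and $j=2$, the pooled vector is $(\frac12,\frac12,1,\dots,1)$. Substituting it gives the last column, with $\lambda=\frac12$ in the logistic case.

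**Assumption 2.3.** For the four rows, $1/\sigma'$ is respectively $1$ on $[-1,\infty)$, $1/(2+2s)$ on $(-1,\infty)$, $e^{-s}$, and $1+e^{-s}$. In the first two cases it is $\infty$ elsewhere. All four functions are convex.

**The counterexample to (4).** Taking $s=\frac14$ in the definition of $\delta_{\rm bin}$ gives
$$\delta_{\rm bin}(1,1+\varepsilon)\ge2+\varepsilon-\tfrac54-\tfrac34(1+\varepsilon)=\varepsilon/4.$$

Now take $t=(\frac12,\frac12,-1)\in\mathcal S_{\{2\}}$, and put $\chi_k(s)=\rho_k\varphi(s)-\frac32s$. Since scores sum to zero,
$$d_2(\rho)\le L_\rho(t)-V(\rho)\le\sum_k\big[\chi_k(t_k)-\inf\chi_k\big].$$
The first term vanishes because $\varphi'(\frac12)=\frac32$. The third vanishes because $\frac32\in2\,\partial\varphi(-1)=[0,2]$.

The convex function $\chi_2$ has derivative $3\varepsilon/2$ at $\frac12$, and second derivative $2(1+\varepsilon)$ on $(\frac14,\infty)$. For $\varepsilon\le\frac12$ it is minimized at $\frac12-\frac{3\varepsilon}{4(1+\varepsilon)}\ge\frac14$. The second term therefore equals $9\varepsilon^2/(16(1+\varepsilon))$, which is at most $9\varepsilon^2/16$.
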